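\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dm}{\,d\mathfrak m}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\title[Measurable sets of uniqueness for the Schr\"odinger equation]
{Measurable sets of uniqueness for the multidimensional Schr\"odinger equation with an inverse square potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Schr\"odinger equation, inverse square potential, unique continuation, measurable sets, Gevrey regularity, approximate controllability}

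\begin{document}

\begin{abstract}
We determine all measurable space-time sets of uniqueness for the Schr\"odinger equation with potential $\lambda/|x|^2$, in dimension $n\ge2$ and for every $\lambda\in\CC$. The solutions are continuous in time with values in $L^2$, and no boundary condition is imposed. A set is a set of uniqueness if and only if it has positive measure in every time slab. This follows from a local theorem for Schr\"odinger operators with a time-independent Lipschitz metric and lower order coefficients that are locally bounded in space and Gevrey~2 in time: at almost every time, a weak solution in a connected open set either vanishes identically or is nonzero almost everywhere. The proof transforms the equation into a large elliptic system by a Hermite expansion in time. We apply the result to approximate controllability from any space-time set of positive measure (for real $\lambda$ and self-adjoint realizations), and to an inverse source problem with data on a measurable cylinder.
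\end{abstract}

\maketitle

\section{Introduction and main results}

The squared modulus of a solution of the Schr\"odinger equation is the probability density of a quantum particle, and uniqueness theorems describe the regions that the particle can avoid. The inverse square potential is a natural test for such theorems, because it has the same homogeneity as the Laplacian.

Let $n\ge2$ and $T>0$, and let $\Omega\subset\R^n$ be a bounded domain with $0\in\Omega$. We write $Q:=(0,T)\times\Omega$ and $\Omega_*:=\Omega\setminus\{0\}$. For $\lambda\in\CC$ we consider
\begin{equation}\label{eq:main}
\ii\partial_tu-\Delta u-\frac{\lambda}{|x|^2}u-V(t,x)u=0,\qquad (t,x)\in(0,T)\times\Omega_*,
\end{equation}
in the sense of distributions. Nothing is prescribed on $\partial\Omega$ or at the origin. We ask for which measurable sets $E\subset Q$ the vanishing of $u$ on $E$ forces $u=0$.

For inverse square potentials, exact controllability under geometric conditions was proved by Vancostenoble and Zuazua \cite{VZ} and by Cazacu \cite{Ca}; see \cite{XWD} for the half-line. Chorfi \cite[Theorem 1.1]{Ch}, following a method of Imanuvilov and Yamamoto \cite{IY}, obtained uniqueness without geometric conditions. In that theorem $V=0$, $\lambda<(n-2)^2/4$, and $E=(0,T)\times\omega$ with $\omega$ nonempty and open. The same paper allows $\omega$ to be a set of positive measure when $\lambda=0$, and points out that its argument for this does not extend to $\lambda\ne0$.

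Two other lines of work are close to our question. The first concerns open sets. Filippas, Laurent and L\'eautaud \cite{FLL} proved unique continuation across noncharacteristic hypersurfaces for Lipschitz metrics and lower order terms that are Gevrey~2 in time. Applied in $\Omega_*$, their result covers open cylinders for every $\lambda$. The second concerns measurable sets. Burq and Zhu \cite{BZ1} proved uniqueness from space-time sets of positive measure on tori with real time-independent potentials; see \cite{BZ2} for the free equation on compact manifolds. Their solutions are orbits of a semibounded self-adjoint Hamiltonian, and hence extend holomorphically in time to a half-plane. This argument is not available for local solutions, which can be compactly supported in time, or for general time-dependent potentials. For local solutions in one dimension with a time-independent potential, Chen, Liu and Liu \cite[Section 5]{CLL} treat the product of a time interval and a set of positive measure. To our knowledge, general measurable subsets of space-time have not been treated for local solutions, even for the free equation.

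Let $I\subset\R$ be an open interval and $D\subset\R^n$ an open set. We say that a complex function $V$ is \emph{Gevrey~2 in time on $I\times D$} if, for each compact interval $J\subset I$ and each ball $B\Subset D$, we have $V\in C^\infty(J;L^\infty(B))$ and there is $M\ge1$ such that
\begin{equation}\label{eq:gev}
\|\partial_t^jV(t)\|_{L^\infty(B)}\le M^{j+1}(j!)^2,\qquad t\in J,\quad j\ge0 .
\end{equation}
Every time-independent $V\in L^\infty_{\rm loc}(D)$ has this property. Our first main result answers the question above.

\begin{theorem}\label{thm1}
Let $n\ge2$ and $\lambda\in\CC$, and let $V$ be Gevrey~2 in time on $(0,T)\times\Omega_*$. Consider solutions $u\in C([0,T];L^2(\Omega))$ of \eqref{eq:main}, and set $\Theta_u:=\{t\in[0,T]:u(t)=0\}$.
\begin{enumerate}
\item[(i)] The zero set of $u$ equals $\Theta_u\times\Omega$ up to a set of measure zero.
\item[(ii)] Let $E\subset Q$ be a measurable set such that
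\begin{equation}\label{eq:slab}
|E\cap(J\times\Omega)|>0\quad\text{for every nonempty open interval }J\subset(0,T).
\end{equation}
If $u=0$ a.e.\ in $E$, then $u=0$ in $Q$.
\item[(iii)] If $V=0$, every closed subset of $[0,T]$ equals $\Theta_u$ for some solution $u$, and \eqref{eq:slab} is necessary for the uniqueness property in {\rm(ii)}.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:slab} holds for $(0,T)\times\omega$ whenever $|\omega|>0$. It also allows the time sections of $E$ to be empty outside a set of times of arbitrarily small measure. Parts (i) and (ii) come from the following local theorem.

\begin{theorem}\label{thm2}
Let $n\ge1$, let $I$ be an open interval, and let $D\subset\R^n$ be open and connected. Let $g(x)$ be a real symmetric positive definite matrix, locally Lipschitz in $D$, and let $b_1,\dots,b_n,V$ be Gevrey~2 in time on $I\times D$. Let $u\in L^2_{\rm loc}(I\times D)$, with $\nabla u\in L^2_{\rm loc}(I\times D)$ if $b\not\equiv0$, satisfy
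\begin{equation}\label{eq:gen}
\ii\partial_tu-\dv(g\nabla u)-b\cdot\nabla u-Vu=0\qquad\text{in }\mathcal D'(I\times D).
\end{equation}
Then, for almost every $t\in I$,
\[
\text{either}\quad u(t,\cdot)=0\ \text{ a.e.\ in }D,\qquad\text{or}\quad u(t,\cdot)\ne0\ \text{ a.e.\ in }D .
\]
\end{theorem}

For $u\in L^2_{\rm loc}$, the term $\dv(g\nabla u)$ is defined by transposition. Theorem~\ref{thm2} contains \cite[Theorem 1.2]{FLL}. The class of operators is the same, and vanishing on one side of a noncharacteristic hypersurface is replaced by vanishing on a measurable set. The Gevrey condition cannot be weakened to $C^\infty$ when $n\ge2$, by the counterexamples of Lascar and Zuily \cite{LZ}; see \cite[Section 1.3.1]{FLL}.

As in \cite{IY,Ch}, we pass to an elliptic problem by an integral transform in time. Here the kernel cannot be supported in the zero set, since the zero set may have no interior. We use instead the first $2K$ Hermite coefficients of $u$ in a Gaussian window of width about $K^{-3/2}$. Gaussian transforms in time go back to Robbiano \cite{Ro} and Tataru \cite{Ta}, and this scale is the one used in \cite{FLL}. The coefficients solve an elliptic system whose zeroth order term is large but almost normal. The main new step is to show that they are exponentially small at almost every $x$ for which the centre of the window is a density point of the zeros of $u(\cdot,x)$. We then propagate this smallness in space.

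Section~\ref{sec2} proves the propagation of smallness for such systems. Section~\ref{sec3} contains the proofs of Theorems~\ref{thm1} and~\ref{thm2}, followed by the applications to approximate controllability and to an inverse source problem.

\section{Propagation of smallness for an elliptic system}\label{sec2}

\subsection*{Notations}
We denote by $B_r$ the open ball of centre $0$ and radius $r$, and by $q(x,r)$ the open cube of centre $x$ and side $r$ with edges parallel to the axes. If $\mathcal U$ is a ball or a cube, $k\mathcal U$ is its concentric dilate by the factor $k$. On $\CC^d$ we use the Hermitian product $\langle\cdot,\cdot\rangle$, the norm $|\cdot|$ and the associated operator norm.

Fix $M\ge1$ and an open set $\mathcal O\subset\R^n$. Let $L:=\dv(g\nabla\,\cdot)$, acting on each component, where $g$ is real symmetric and
\begin{equation}\label{eq:g}
M^{-1}\le g(x)\le M,\qquad \|g(x)-g(x')\|\le M|x-x'|,\qquad x,x'\in\mathcal O .
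\end{equation}
Let $\mu\ge0$ and let $A$ be a constant complex $d\times d$ matrix with
\begin{equation}\label{eq:A}
\|A\|\le\mu^2,\qquad \|A^*A-AA^*\|\le\mu^3 .
\end{equation}
We consider $w\in (L^2\cap H^2_{\rm loc})(\mathcal O;\CC^d)$ such that, for some $f\ge0$ and $\varepsilon>0$,
\begin{equation}\label{eq:ell}
|Lw+Aw|\le M(|w|+|\nabla w|)+f\quad\text{a.e.\ in }\mathcal O,\qquad \|f\|_{L^2(\mathcal O)}\le\varepsilon,
\end{equation}
and we set
\[
h(\mathcal U):=\|w\|_{L^2(\mathcal U)}+\varepsilon,\qquad \mathcal U\subset\mathcal O .
\]
In this section all constants depend only on $n$ and $M$. In particular, they do not depend on $d$, $\mu$ or $\varepsilon$.

\begin{proposition}\label{prop:small}
There are $\Lambda,C_*\ge1$ and $\alpha,\eta,r_*\in(0,1)$ with the following property. Assume \eqref{eq:g}--\eqref{eq:ell}. If $q$ is a cube of side $r\le r_*$ with $\Lambda q\subset\mathcal O$, and $G\subset q$ is measurable with $|G|\ge(1-\eta)|q|$, then
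\begin{equation}\label{eq:small}
h(q)\le e^{C_*(1+\mu r)}\,h(G)^\alpha\,h(\Lambda q)^{1-\alpha}.
\end{equation}
\end{proposition}

It will be essential that the exponent is linear in $\mu r$. We start with a Carleman estimate. Convexified singular weights for Lipschitz metrics are classical \cite{Ho,EV}, and for scalar equations with a large potential we refer to \cite{DF,Ba}. We give the proof because of the matrix $A$.

\begin{lemma}\label{lem:carl}
Set $r=|x|$ and $\phi(r)=re^{-2\sqrt r}$. There are $r_0\in(0,1/4]$ and $\sigma_0,C\ge1$ with the following property. Assume \eqref{eq:g} in $B_{r_0}$, $g(0)=\mathrm{Id}$ and \eqref{eq:A}. Then
\begin{multline}\label{eq:carl}
\int\phi^{-2\sigma}\Big(\sigma^3r^{-3/2}|z|^2+\sigma r^{1/2}|\nabla z|^2+\sigma^2\rho\, r^{-3}|z|^2\Big)dx\\
\le C\int\phi^{-2\sigma}r^2|Lz+Az|^2dx
\end{multline}
for all $\sigma\ge\max(\sigma_0,\mu)$, all $\rho\in(0,r_0)$, and all $\CC^d$-valued $z\in H^2$ with compact support in $B_{r_0}\setminus B_\rho$.
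\end{lemma}

\begin{proof}
By density we may take $z$ smooth.

\emph{Step 1: identities.} Put
\[
\nu=\frac{n-2}2,\quad a=\frac{gx\cdot x}{r^2},\quad \beta=\frac{r^2}a,\quad Z=\frac{gx}{a}\cdot\nabla,\quad d\mathfrak m=a\,r^{-n}dx .
\]
Then $a=1+O(r)$, $\nabla a=O(1)$, and the coefficients of $Z$ satisfy $\partial_jZ^k=\delta_{jk}+O(r)$. For a radial function $p$ we write $\dot p=r\partial_rp$; then $Zp=\dot p$ and $\beta g\nabla p\cdot\nabla=\dot pZ$. In this proof $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(d\mathfrak m)$. Define
\begin{gather*}
L_0v=a^{-1}r^n\dv(r^{2-n}g\nabla v)=\beta Lv-2\nu Zv,\\
\Gamma(v,v')=\beta\sum_{j,k}g^{jk}\langle\partial_jv,\partial_kv'\rangle,\qquad\Gamma(v)=\Gamma(v,v).
\end{gather*}
Thus $\Gamma(v)$ is comparable to $r^2|\nabla v|^2$, and $(L_0v,v')=-\int\Gamma(v,v')\dm$. If $F$ is Lipschitz with compact support in $B_{r_0}\setminus\{0\}$, then
\begin{equation}\label{eq:ibp}
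\int ZF\dm=-\int\kappa F\dm,\qquad\kappa:=a^{-1}r^n\dv(r^{-n}gx)=O(r).
\end{equation}
Since $Z\beta=(2+O(r))\beta$, $Zg=O(r)$ and $\nabla Zv=Z\nabla v+\nabla v+O(r|\nabla v|)$, we have $Z\Gamma(v)=2\re\Gamma(v,Zv)+O(r)\Gamma(v)$. Together with \eqref{eq:ibp}, this gives, for smooth real radial $p$,
\begin{equation}\label{eq:rellich}
2\re(L_0v,pZv)=\int\Big(\dot p\,\Gamma(v)-2\dot p|Zv|^2+O(r|p|)\Gamma(v)\Big)\dm .
\end{equation}

\emph{Step 2: conjugation.} Take $p=\sigma(1-\sqrt r)$, so that $\sigma/2\le p\le\sigma$ and $-2\dot p=\sigma\sqrt r$. Write $z=e^\psi v$ with $e^\psi=\phi^\sigma r^{-\nu}$; then $\dot\psi=p-\nu$. Split $A=A_1+A_2$ with $A_1^*=A_1$ and $A_2^*=-A_2$. Since $L_0e^\psi=(\dot\psi^2+\ddot\psi+\kappa\dot\psi)e^\psi$, we obtain
\begin{equation}\label{eq:conj}
Y:=e^{-\psi}\beta(Lz+Az)=S_1v+S_2v+(\kappa\dot\psi-\dot p)v,
\end{equation}
where
\[
S_1=L_0+p^2-\nu^2+\beta A_1,\qquad S_2=S_0+\beta A_2,\qquad S_0=2pZ+2\dot p .
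\]
Let $\mathcal J=\int\sigma\sqrt r\,(\Gamma(v)+\sigma^2|v|^2)\dm$ and $\delta=\sqrt{r_0}+\sigma^{-1}$. By \eqref{eq:rellich} and \eqref{eq:ibp},
\begin{align*}
2\re(L_0v,S_0v)&=\int\big(-2\dot p\,\Gamma(v)-4\dot p|Zv|^2\big)\dm+O(\delta)\mathcal J,\\
2\re((p^2-\nu^2)v,S_0v)&=\int-2\dot p\,(p^2+\nu^2)|v|^2\dm+O(\delta)\mathcal J .
\end{align*}
For the terms containing $A$ we use the identities
\begin{gather*}
2\re\langle A_1v,Zv\rangle=Z\langle A_1v,v\rangle,\qquad \re\langle v,A_2v\rangle=\re\Gamma(v,A_2v)=0,\\
4\re\langle A_1v,A_2v\rangle=\langle(A^*A-AA^*)v,v\rangle .
\end{gather*}
With \eqref{eq:A}, \eqref{eq:ibp} and $|\nabla\beta|\le Cr$, they give
\begin{align*}
|\re(\beta A_1v,S_0v)|&\le C\sigma\mu^2\int r^2|v|^2\dm,\\
|\re((L_0+p^2-\nu^2)v,\beta A_2v)|&\le C\mu^2\int r^2\,\Gamma(v)^{1/2}|v|\dm,\\
|\re(\beta A_1v,\beta A_2v)|&\le C\mu^3\int r^4|v|^2\dm .
\end{align*}
As $\mu\le\sigma$, these three terms are $O(\delta)\mathcal J$. Hence $2\re(S_1v,S_2v)\ge\mathcal J/8$ if $r_0$ and $\sigma_0^{-1}$ are small. The last term of \eqref{eq:conj} has squared norm at most $C\sigma^{-1}\mathcal J$. Increasing $\sigma_0$, we get
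\begin{equation}\label{eq:J}
\mathcal J+\|S_2v\|^2\le C\|Y\|^2 .
\end{equation}

\emph{Step 3: the term containing $\rho$.} By \eqref{eq:ibp}, for small $r_0$,
\[
\re\Big(S_2v,\frac\rho rv\Big)=\int\frac\rho r(p+\dot p-\kappa p)|v|^2\dm\ge\frac\sigma4\int\frac\rho r|v|^2\dm .
\]
Since $\rho/r\le1$ on the support of $v$, the Cauchy--Schwarz inequality yields $\sigma^2\int(\rho/r)|v|^2\dm\le16\|S_2v\|^2$. Finally, $e^{-2\psi}d\mathfrak m=a\,\phi^{-2\sigma}r^{-2}dx$ and $e^{-2\psi}r^2|\nabla z|^2\le C(\Gamma(v)+\sigma^2|v|^2)$. Thus \eqref{eq:J} implies \eqref{eq:carl}.
\end{proof}

We also need the Caccioppoli inequality. Let $\mathcal U$ be a ball of radius $r\le1$ or a cube of side $r\le1$, with $2\mathcal U\subset\mathcal O$. Pairing $Lw$ with $\zeta^2w$, where $\zeta$ is a cutoff function, and using \eqref{eq:ell}, we get
\begin{equation}\label{eq:cacc}
r\|\nabla w\|_{L^2(\mathcal U)}\le C(1+\mu r)\,h(2\mathcal U).
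\end{equation}

\begin{lemma}\label{lem:doub}
There are $R_0\in(0,1)$, $C_0\ge1$ and a power of two $\Lambda_0$ with the following property. If \eqref{eq:g}--\eqref{eq:ell} hold, $0<\rho\le R\le R_0$ and $q(x,\Lambda_0R)\subset\mathcal O$, then
\[
\log\frac{h(q(x,2\rho))}{h(q(x,\rho))}\le C_0\Big(1+\mu R+\log\frac{h(q(x,\Lambda_0R))}{h(q(x,R))}\Big).
\]
\end{lemma}

\begin{proof}
Assume first that $g(0)=\mathrm{Id}$, $8R\le r_0$ and $B_{8R}\subset\mathcal O$. We claim that
\begin{equation}\label{eq:doubball}
\log\frac{h(B_{2\rho})}{h(B_\rho)}\le C\Big(1+\mu R+\log\frac{h(B_{8R})}{h(B_R)}\Big),\qquad0<\rho\le R .
\end{equation}
For $k=8R/r_0\le1$, the function $k^{n/2}w(k\,\cdot)$ satisfies the same hypotheses, with $g(k\,\cdot)$, $k^2A$ and $k\mu$ in place of $g$, $A$ and $\mu$. So we may assume $8R=r_0$.

Choose a smooth $\zeta$ with $0\le\zeta\le1$, supported in $\{\rho/4\le|x|\le3R\}$, equal to $1$ on $\{\rho/2\le|x|\le2R\}$, and with $|\nabla^j\zeta|\le C|x|^{-j}$ for $j\le2$. Then
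\begin{multline*}
|(L+A)(\zeta w)|\le M\big(|\zeta w|+|\nabla(\zeta w)|\big)+\zeta f\\
+C\big(|x|^{-2}|w|+|x|^{-1}|\nabla w|\big)\mathbf 1_{\operatorname{supp}\nabla\zeta}.
\end{multline*}
Apply \eqref{eq:carl} to $\zeta w$, with $\rho/4$ in place of $\rho$ and $\sigma\ge C(1+\mu)$. We absorb the first term on the right and estimate the last one by \eqref{eq:cacc}. After dividing by $\sigma^2$ and taking square roots, we find
\begin{multline*}
\rho^{-1}\phi(2\rho)^{-\sigma}\|w\|_{L^2(B_{2\rho}\setminus B_\rho)}+\phi(R)^{-\sigma}\|w\|_{L^2(B_R\setminus B_\rho)}\\
\le C\rho^{-1}\phi(\rho/4)^{-\sigma}h(B_\rho)+C\phi(2R)^{-\sigma}h(B_{8R}).
\end{multline*}
Since $\phi$ is increasing, we may replace the two norms on the left by $h(B_{2\rho})$ and $h(B_R)$, at the cost of increasing $C$. From $1/2\le r\phi'/\phi\le1$ we get $\phi(2R)\ge\sqrt2\,\phi(R)$ and $\phi(2\rho)\le8\phi(\rho/4)$. Take $\sigma$ to be a large constant multiple of $1+\mu+\log(h(B_{8R})/h(B_R))$. The last term is then absorbed, and $h(B_{2\rho})\le C8^\sigma h(B_\rho)$. This proves \eqref{eq:doubball}.

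In general, the change of variables $y\mapsto x+g(x)^{1/2}y$ shows that \eqref{eq:doubball} holds, with other constants, for the ellipsoids $\mathcal E_r=x+g(x)^{1/2}B_r$. There is a power of two $k=k(n,M)$ such that $q(x,r/k)\subset\mathcal E_r\subset q(x,kr)$. Hence
\[
\frac{h(q(x,2\rho))}{h(q(x,\rho))}\le\frac{h(\mathcal E_{2k\rho})}{h(\mathcal E_{\rho/k})},\qquad
\frac{h(\mathcal E_{8kR})}{h(\mathcal E_{kR})}\le\frac{h(q(x,8k^2R))}{h(q(x,R))}.
\]
We apply \eqref{eq:doubball} $1+2\log_2k$ times, with $kR$ in place of $R$, and take $\Lambda_0=8k^2$.
\end{proof}

The next proof follows the subdivision method of Logunov and Malinnikova \cite{LM}. See \cite{MZ} for a version with potentials, and \cite{TWZ} for a similar selection of nested cubes. The last step is in the spirit of de Figueiredo and Gossez \cite{DG}.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\Lambda=2\Lambda_0+1$ and $r_*=R_0/2$. For a cube $q'\subset q$ of side $r'$, define
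\[
N(q')=\sup\Big\{\log\frac{h(q(x,2\rho))}{h(q(x,\rho))}:x\in\overline{q'},\ 0<\rho\le r'\Big\}.
\]
This quantity is nonnegative and monotone under inclusion. Lemma~\ref{lem:doub} with $R=2r'$ gives
\begin{equation}\label{eq:N}
N(q')\le C_0\Big(1+2\mu r'+\log\frac{h(\Lambda q')}{h(q')}\Big).
\end{equation}
In particular $N(q)\le2C_0N_*$, where $N_*:=1+\mu r+\log(h(\Lambda q)/h(q))$.

\emph{Step 1: one subdivision.} Fix $m=2^j$ so large that $l:=m/(4\Lambda_0)$ is an integer and $C_0(j+1)/l\le1/2$. Divide $q'$ into $m^n$ equal cubes, called its children. Every child $q''$ satisfies $q'\subset2mq''$, so
\begin{equation}\label{eq:child}
h(q')\le e^{(j+1)N(q')}h(q'').
\end{equation}
We claim that at least one child satisfies
\begin{equation}\label{eq:half}
N(q'')\le\tfrac12N(q')+C(1+\mu r').
\end{equation}
Let $q_0$ be a child having the centre of $q'$ as a vertex. For $0\le i<l$, let $q_{i+1}$ maximize $h$ among the $\Lambda^n$ children that make up $\Lambda q_i$. All the cubes $\Lambda q_i$, $i<l$, lie in $q'$, because $l\Lambda_0=m/4\le m/2-1$. By construction $h(\Lambda q_i)\le\Lambda^{n/2}h(q_{i+1})$. By \eqref{eq:child}, $h(q_l)/h(q_0)\le e^{(j+1)N(q')}$. Hence, for some $i<l$,
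\[
\log\frac{h(\Lambda q_i)}{h(q_i)}\le\frac n2\log\Lambda+\frac{j+1}lN(q').
\]
Now \eqref{eq:N}, applied to $q_i$, gives \eqref{eq:half}.

\emph{Step 2: iteration.} Subdivide $q$ repeatedly, and let $\overline N_k$ be the mean of $N$ over the cubes of generation $k$. With $\theta=1-m^{-n}/2$, monotonicity and \eqref{eq:half} give
\[
\overline N_{k+1}\le\theta\overline N_k+C(1+\mu rm^{-k}).
\]
Since $m\theta\ge2$, it follows that $\overline N_k\le C(1+\theta^kN_*)$. Take $k=\lceil N_*\rceil$. Then $\overline N_k\le C_1$ and $\sum_{i<k}\overline N_i\le C_1N_*$, with $C_1=C_1(n,M)$.

For a cube $q'$ of generation $k$, let $\Sigma(q')$ be the sum of $N$ over its ancestors of generations $0,\dots,k-1$. The means of $N(q')$, $\Sigma(q')$ and $|q'\setminus G|/|q'|$ are at most $C_1$, $C_1N_*$ and $\eta$, respectively. By Chebyshev's inequality, there is a cube $q'$ of generation $k$ with
\[
N(q')\le4C_1,\qquad\Sigma(q')\le4C_1N_*,\qquad|q'\setminus G|\le4\eta|q'| .
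\]
By \eqref{eq:child}, $h(q)\le e^{CN_*}h(q')$. The side $r'$ of $q'$ satisfies $\mu r'\le N_*2^{-N_*}\le1$.

\emph{Step 3: the last cube.} We use H\"older's inequality, the embedding $H^1\subset L^{2+2/n}$ for the scalar function $|w|$, then \eqref{eq:cacc} and $h(2q')\le e^{4C_1}h(q')$. This gives
\[
\|w\|_{L^2(q'\setminus G)}\le C\eta^{\frac1{2n+2}}\big(\|w\|_{L^2(q')}+r'\|\nabla w\|_{L^2(q')}\big)\le C\eta^{\frac1{2n+2}}h(q'),
\]
with $C$ independent of $\eta$. Fix $\eta$ so that the right side is at most $h(q')/2$. Then $h(q')\le2h(G)$, and so $h(q)\le e^{C_2N_*}h(G)$. This implies \eqref{eq:small} with $\alpha=1/(1+C_2)$.
\end{proof}

\section{Sharp uniqueness from measurable sets}\label{sec3}

We prove Theorem~\ref{thm2}, deduce Theorem~\ref{thm1}, and then turn to the applications.

\subsection{Uniqueness for the Schr\"odinger equation}

Set $\widehat F(\xi)=(2\pi)^{-1/2}\int e^{-\ii\xi s}F(s)\,ds$. Let $(\mathfrak h_k)_{k\ge0}$ be the orthonormal Hermite functions, with $\mathfrak h_0=\pi^{-1/4}e^{-s^2/2}$, and let $\varphi_k=e^{-s^2/2}\mathfrak h_k$. We recall (see \cite[Chapter 1]{Th}) that $\widehat{\mathfrak h}_k=(-\ii)^k\mathfrak h_k$, that
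\begin{equation}\label{eq:rec}
\varphi_k'=-\sqrt{2(k+1)}\,\varphi_{k+1},\qquad s\varphi_k=\sqrt{\tfrac{k+1}2}\,\varphi_{k+1}+\sqrt{\tfrac k2}\,\varphi_{k-1},
\end{equation}
and that, by Mehler's formula,
\begin{equation}\label{eq:mehler}
\sum_{k\ge0}e^{-2k}\mathfrak h_k(\xi)^2=\frac{e^{-\xi^2\tanh1}}{\sqrt{\pi(1-e^{-4})}}\le e^{-\xi^2/2}.
\end{equation}

The first lemma concerns functions of one variable. It rests on the classical two-constants argument in the Hardy space; see \cite{HJ} for background.

\begin{lemma}\label{lem:hardy}
Let $\xi_0,y>0$ and $0<\delta\le m$, and let $\mathcal Z\subset\R$ be measurable with $|\mathcal Z|\le y$. Suppose that
\[
\|F\|_{L^2(\R)}\le m,\qquad\|F\|_{L^2(\R\setminus\mathcal Z)}+\|\widehat F\|_{L^2(-\infty,-\xi_0)}\le\delta .
\]
Then, with an absolute constant $C$,
\[
\Big(\sum_{k\ge0}e^{-2k}\Big|\int F\,\mathfrak h_k\,ds\Big|^2\Big)^{1/2}\le Ce^{y\xi_0+y^2}\sqrt{\delta m}.
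\]
\end{lemma}

\begin{proof}
Define $F_+$ by $\widehat{F_+}=\mathbf 1_{[-\xi_0,\infty)}\widehat F$. The function $\Phi=e^{\ii\xi_0s}F_+$ belongs to the Hardy space of the upper half-plane, with $\|\Phi\|_{L^2(\R)}\le m$ and $\|\Phi\|_{L^2(\R\setminus\mathcal Z)}\le\delta$. Let $\Psi$ be a bounded outer function whose boundary modulus is $\delta/m$ on $\mathcal Z$ and $1$ elsewhere. Then $\Psi\Phi$ has Hardy norm at most $2\delta$. The Poisson kernel at height $y$ is at most $1/(\pi y)$, so $|\Psi(s+\ii y)|\ge(\delta/m)^{1/2}$ for all $s$. Therefore
\[
\int_{-\xi_0}^\infty e^{-2y(\xi+\xi_0)}|\widehat F(\xi)|^2d\xi=\|\Phi(\cdot+\ii y)\|_{L^2(\R)}^2\le4\delta m .
\]
By Plancherel's theorem, Minkowski's inequality and \eqref{eq:mehler}, the quantity to be estimated is at most $\int e^{-\xi^2/4}|\widehat F|\,d\xi$. We split this integral at $-\xi_0$ and use the Cauchy--Schwarz inequality. The two parts are bounded by $C\delta$ and $Ce^{y\xi_0+y^2}\sqrt{\delta m}$.
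\end{proof}

For the next three lemmas, let $u$ be as in Theorem~\ref{thm2} and assume $0\in I$. Fix balls $B'\Subset B\Subset D$, and a function $\chi\in C_c^\infty(I)$ equal to $1$ near $0$ and supported in a compact interval $J\subset I$. Choose $M\ge1$ such that \eqref{eq:g} holds in $B$, and \eqref{eq:gev} holds on $J\times B$ for $V,b_1,\dots,b_n$. Constants may now depend on these data and on $u$, but not on the parameters $K,\ell,\tau$ introduced next.

For an integer $K\ge1$, put
\[
\mu=16MK,\qquad\ell_K=\frac1{16MK^{3/2}},\qquad\mathcal TF=\Big(e^{-k}\int_\R F\varphi_k\,ds\Big)_{0\le k<2K}\in\CC^{2K}.
\]
For $\ell\in[\ell_K,2\ell_K]$ and $\tau\in\R$, define
\begin{equation}\label{eq:w}
U(s,x)=e^{-\ii\tau\ell s}(\chi u)(\ell s,x),\qquad w^{K,\ell,\tau}(x)=\mathcal T\big(U(\cdot,x)\big).
\end{equation}

\begin{lemma}\label{lem:system}
The function $w=w^{K,\ell,\tau}$ belongs to $H^2_{\rm loc}(B;\CC^{2K})$, and $\|w\|_{L^2(B)}\le CK$. Moreover, there are a matrix $A$ satisfying \eqref{eq:A} and a function $f\ge0$ such that
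\begin{equation}\label{eq:system}
|Lw+\tau w+Aw|\le2nM(|w|+|\nabla w|)+f\ \text{ in }B,\qquad\|f\|_{L^2(B)}\le Ce^{-K/2}.
\end{equation}
\end{lemma}

\begin{proof}
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|\mathcal TF|\le\|e^{-s^2/2}F\|_{L^2},\qquad\sum_{k\ge K}e^{-2k}\Big|\int F\varphi_k\,ds\Big|^2\le e^{-2K}\|F\|_{L^2}^2 .
\end{equation}
Let $U^\flat$ be defined as $U$, with $\chi'$ in place of $\chi$. The $L^2(\R\times B)$ norms of $U$ and $U^\flat$, and that of $\nabla U$ if $b\not\equiv0$, are at most $C\ell^{-1/2}\le CK^{3/4}$. This proves the bound on $w$. By \eqref{eq:gen},
\begin{equation}\label{eq:U}
LU+\tau U-\ii\ell^{-1}\partial_sU=-b(\ell s,x)\cdot\nabla U-V(\ell s,x)U-\ii U^\flat .
\end{equation}
All terms have compact support in $s$. We apply $\mathcal T$, which commutes with $L$ and $\nabla$, and examine the terms in turn.

\emph{The time derivative.} By \eqref{eq:rec}, the $k$th component of $-\ii\ell^{-1}\mathcal T\partial_sU$ equals $-\ii\sqrt2\,e\,\ell^{-1}\sqrt{k+1}\,w_{k+1}$, where $w_{2K}$ is defined by the same formula as the other components. Set
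\[
a_k=\sqrt{\min(k,2K-k)},\qquad(Az)_k=-\ii\sqrt2\,e\,\ell^{-1}a_{k+1}z_{k+1},\quad0\le k<2K .
\]
Since $a_{2K}=0$, this defines a matrix on $\CC^{2K}$, and $\|A\|\le16\sqrt2\,eMK^2\le\mu^2$. The matrix $A^*A-AA^*$ is diagonal, with entries $2e^2\ell^{-2}(a_k^2-a_{k+1}^2)$. Its norm is thus at most $512e^2M^2K^3\le\mu^3$, and \eqref{eq:A} holds. The vectors $Aw$ and $-\ii\ell^{-1}\mathcal T\partial_sU$ have the same components for $k<K$. By \eqref{eq:bessel}, their difference has norm at most $CK^2e^{-K}\|U(\cdot,x)\|_{L^2}$.

\emph{The lower order terms.} We claim that, for a.e.\ $x\in B$ and every $F\in L^2(\R)$ supported in $\ell^{-1}J$,
\begin{equation}\label{eq:mult}
\big|\mathcal T\big(V(\ell\,\cdot,x)F\big)\big|\le2M|\mathcal TF|+2Me^{-K}\|F\|_{L^2}.
\end{equation}
Let $\Pi$ be the projection onto the components $k<K$. Define a matrix $X$ on $\CC^{2K}$ by
\[
(Xz)_k=e\sqrt{\tfrac{k+1}2}\,z_{k+1}+e^{-1}\sqrt{\tfrac k2}\,z_{k-1},\qquad z_{-1}=z_{2K}=0 .
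\]
Then $\|X\|\le4\sqrt K$. By \eqref{eq:rec} and induction on $j$, the vectors $\mathcal T(s^jF)$ and $X^j\mathcal TF$ have the same components for $k<2K-j$. In particular, $\Pi\mathcal T(s^jF)=\Pi X^j\mathcal TF$ for $j\le K$. By Taylor's formula and \eqref{eq:gev}, for $\ell s\in J$,
\begin{gather*}
V(\ell s,x)=\sum_{j<K}V_j(x)(\ell s)^j+\mathcal R(s,x),\\
|V_j|\le M(MK)^j,\qquad|\mathcal R|\le M(MK\ell|s|)^K .
\end{gather*}
Since $MK^{3/2}\ell\le1/8$, the polynomial part contributes at most $M\sum_j2^{-j}|\mathcal TF|$ to $|\Pi\mathcal T(VF)|$. Since $|s|^Ke^{-s^2/2}\le K^{K/2}$, the remainder contributes at most $M8^{-K}\|F\|_{L^2}$. Finally, $|(1-\Pi)\mathcal T(VF)|\le Me^{-K}\|F\|_{L^2}$ by \eqref{eq:bessel}. This proves \eqref{eq:mult}. We use it for $VU$ and, with $b_j$ in place of $V$, for each $b_j\partial_jU$.

\emph{The cutoff.} On the support of $U^\flat$ we have $|s|\ge K^{3/2}/C$. Hence $|\mathcal TU^\flat(\cdot,x)|\le Ce^{-K}\|U^\flat(\cdot,x)\|_{L^2}$.

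Collecting these bounds, we find $Lw\in L^2(B)$ and \eqref{eq:system}, with $\|f\|_{L^2(B)}\le CK^3e^{-K}$. If $b\equiv0$, no gradient term occurs.

\emph{Regularity.} If $b\not\equiv0$, then $w\in H^1(B)$ by assumption. Otherwise, let $\vartheta\in C_c^\infty(B)$. Since $w,Lw\in L^2(B)$, the functional $\varphi\mapsto\int\vartheta w_kL\varphi$ on $H^2\cap H^1_0(B)$ is bounded for the $H^1$ norm. By the Lax--Milgram lemma it equals $\int v\,L\varphi$ for some $v\in H_0^1(B)$. As $L$ maps $H^2\cap H_0^1(B)$ onto $L^2(B)$ \cite[Theorem 8.12]{GT}, we get $\vartheta w_k=v$. In both cases $w\in H^1_{\rm loc}$, and so $w\in H^2_{\rm loc}$ by interior regularity \cite[Theorem 8.8]{GT}.
\end{proof}

For very negative $\tau$, the system \eqref{eq:system} is coercive. The resulting decay takes the place of the holomorphic extension used in \cite{BZ1,BZ2}.

\begin{lemma}\label{lem:neg}
Let $H_K(s,x)=e^{-s^2/2}(\chi u)(\ell_Ks,x)$, and let $\widehat H_K$ be its Fourier transform in $s$. There is $c\in(0,1/6]$ such that, for all large $K$,
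\[
\int_{B'}\int_{-\infty}^{-32M\sqrt K}|\widehat H_K(\xi,x)|^2\,d\xi\,dx\le Ce^{-6cK}.
\]
\end{lemma}

\begin{proof}
Let $\xi\le-32M\sqrt K$ and $\tau=\xi/\ell_K$, so that $\tau\le-2\mu^2$. Put $w=w^{K,\sqrt2\ell_K,\tau}$. A change of variable gives $\widehat H_K(\xi,x)=\pi^{-1/4}w_0(x)$.

Pair $-(L+\tau+A)w$ with $\zeta^2w$, where $\zeta\in C_c^\infty(B)$ is real, and take the real part. Since $|\tau|-\|A\|\ge|\tau|/2$, \eqref{eq:system} and Young's inequality give, for large $K$,
\[
|\tau|\,\|\zeta w\|_{L^2}^2\le C\big\||\nabla\zeta|\,w\big\|_{L^2}^2+C|\tau|^{-1}\|\zeta f\|_{L^2}^2,
\]
with $C$ independent of $\zeta$. Fix $\vartheta\in C_c^\infty(B)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $B'$, and take $\zeta=\exp(c_0\sqrt{|\tau|}\,\vartheta)-1$. Then $|\nabla\zeta|\le Cc_0\sqrt{|\tau|}\,(\zeta+1)$. For a small fixed $c_0\in(0,1]$, we obtain
\[
\|\zeta w\|_{L^2}\le C\|w\|_{L^2(B)}+C|\tau|^{-1}\|\zeta f\|_{L^2}.
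\]
The function $\zeta$ equals its maximum on $B'$, and $\sqrt{|\tau|}\ge K$. Hence
\[
\|w\|_{L^2(B')}\le CKe^{-c_0\sqrt{|\tau|}}+C|\tau|^{-1}e^{-K/2}\le C|\tau|^{-1}e^{-c_0K/2}.
\]
Squaring and integrating with $d\xi=\ell_K\,d\tau$ proves the lemma, with $c=c_0/6$.
\end{proof}

We now use the zeros of $u$. In the next lemma, the threshold $K(x)$ depends on how fast the density of the zeros tends to one, but the exponential rate does not.

\begin{lemma}\label{lem:dens}
Let $W_K=w^{K,\ell_K,0}$, and let $c$ be as in Lemma~\ref{lem:neg}. For almost every $x\in B'$ the following holds. If $0$ is a density point of $\{t:u(t,x)=0\}$, then there is $K(x)$ such that
\[
|W_K(x)|\le e^{-cK/2}\qquad\text{for all }K\ge K(x).
\]
\end{lemma}

\begin{proof}
Put $\xi_0=32M\sqrt K$. By Lemma~\ref{lem:neg} and Fubini's theorem, almost every $x\in B'$ satisfies $\chi u(\cdot,x)\in L^2(\R)$ and
\[
\sum_Ke^{4cK}\|\widehat H_K(\cdot,x)\|^2_{L^2(-\infty,-\xi_0)}<\infty .
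\]
Fix such an $x$ for which the density assumption holds. Let $F=H_K(\cdot,x)$ and
\[
\mathcal Z=\{s:|s|\le\sqrt K,\ (\chi u)(\ell_Ks,x)\ne0\}.
\]
Since $\ell_K\sqrt K\to0$, the density assumption gives $|\mathcal Z|=o(\sqrt K)$. Moreover,
\[
\|F\|_{L^2(\R)}\le C(x)K^{3/4},\qquad\|F\|_{L^2(\R\setminus\mathcal Z)}\le C(x)K^{3/4}e^{-K/2}.
\]
Fix $c_1>0$ with $32Mc_1+c_1^2\le c/4$. For large $K$, Lemma~\ref{lem:hardy} applies with $m=K$, $\delta=e^{-2cK}$ and $y=c_1\sqrt K$. The components of $W_K(x)$ are $e^{-k}\int F\mathfrak h_k\,ds$. Thus $|W_K(x)|\le C\sqrt Ke^{-3cK/4}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix a Borel representative of $u$ and let $E_t=\{x\in D:u(t,x)=0\}$. By the Lebesgue differentiation theorem and Fubini's theorem, almost every $t_0\in I$ has the following two properties:
\begin{enumerate}
\item[(a)] for a.e.\ $x\in E_{t_0}$, the time $t_0$ is a density point of $\{t:u(t,x)=0\}$;
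\item[(b)] $t_0$ is a Lebesgue point of $t\mapsto u(t,\cdot)\in L^2(B)$ for every ball $B\Subset D$.
\end{enumerate}
For (b), it suffices to consider a countable exhaustion of $D$. Fix such a time, and translate it to $t_0=0$.

Suppose that both $E_0$ and $D\setminus E_0$ have positive measure. Since $D$ is connected, they both have positive measure in some ball $B'\Subset D$. Choose $B,\chi,M$ as above, and let $c$ and $W_K$ be as in Lemma~\ref{lem:dens}. Let $\Lambda,C_*,\alpha,\eta,r_*$ be given by Proposition~\ref{prop:small}, with $2nM$ in place of $M$.

Take a density point of $E_0$ and a density point of $D\setminus E_0$, both in $B'$. On the segment joining them, $x\mapsto r^{-n}|E_0\cap q(x,r)|$ is continuous, and its values at the endpoints tend to $1$ and $0$ as $r\to0$. Hence there is a cube $q$ of side $r\le r_*$ such that
\begin{equation}\label{eq:cube}
\Lambda q\subset B',\qquad16MC_*r\le\frac{\alpha c}4,\qquad|E_0\cap q|=\Big(1-\frac\eta2\Big)|q| .
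\end{equation}
By (a), Lemma~\ref{lem:dens} and Fatou's lemma, the set $G_K=\{x\in q:|W_K(x)|\le e^{-cK/2}\}$ has measure at least $(1-\eta)|q|$ for all large $K$. By Lemma~\ref{lem:system} with $\tau=0$, Proposition~\ref{prop:small} applies to $W_K$ in $B$, with $\mu=16MK$ and $\varepsilon=Ce^{-K/2}$. It gives
\[
\|W_K\|_{L^2(q)}\le Ce^{16MC_*rK}e^{-\alpha cK/2}K\le CKe^{-\alpha cK/4}\longrightarrow0 .
\]
On the other hand, the component of $W_K$ of index $0$ is
\[
\pi^{-1/4}\int_\R e^{-s^2}(\chi u)(\ell_Ks,\cdot)\,ds,
\]
which tends to $\pi^{1/4}u(0,\cdot)$ in $L^2(B)$ by (b). Thus $u(0,\cdot)=0$ a.e.\ in $q$. This contradicts the last equality in \eqref{eq:cube}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Since $n\ge2$, the set $\Omega_*$ is connected. The potential $\lambda|x|^{-2}+V$ is Gevrey~2 in time on $(0,T)\times\Omega_*$. So (i) follows from Theorem~\ref{thm2} and Fubini's theorem. If $u=0$ a.e.\ in $E$ and \eqref{eq:slab} holds, then (i) shows that $\Theta_u$ is dense in $[0,T]$. It is also closed, and (ii) follows.

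For (iii) we adapt Tychonoff's construction \cite{Ty}. Let $\Theta\subset[0,T]$ be closed, and let $(t_j,t_j')$ be the components of $(-1,T+1)\setminus\Theta$. Let $\theta_j(t)=\exp(-(t-t_j)^{-3}(t_j'-t)^{-3})$ on $(t_j,t_j')$, and $\theta_j=0$ elsewhere. Each $\theta_j$ is Gevrey of order $4/3$. Hence, for sufficiently small $\varepsilon_j>0$, the series $\theta=\sum_j\varepsilon_j\theta_j$ converges with all its derivatives, and $|\theta^{(k)}|\le(k!)^{3/2}$ for all $k$. The function $\theta$ is positive on $[0,T]\setminus\Theta$ and vanishes to infinite order on $\Theta$.

Let $Y\ne0$ be a spherical harmonic whose degree $m$ is so large that
\[
\gamma:=-\tfrac{n-2}2+\sqrt{\big(m+\tfrac{n-2}2\big)^2-\lambda}
\]
has real part greater than $2$. Writing $Y$ for $Y(x/|x|)$, we have
\[
\Big(\Delta+\frac\lambda{|x|^2}\Big)\big(|x|^{\gamma+2k}Y\big)=2k(2k+2\gamma+n-2)\,|x|^{\gamma+2k-2}Y .
\]
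Set $\beta_0=1$, $\beta_k=\ii\beta_{k-1}/\big(2k(2k+2\gamma+n-2)\big)$, and
\[
u(t,x)=Y\sum_{k\ge0}\beta_k\,\theta^{(k)}(t)\,|x|^{\gamma+2k}.
\]
Since $|\beta_k|\le(k!)^{-2}$, the series can be differentiated term by term. It defines a continuous function on $\R\times\R^n$ that solves \eqref{eq:main} with $V=0$. If $t\in\Theta$, all the terms vanish. If $t\in[0,T]\setminus\Theta$, the term $k=0$ dominates near $x=0$. Thus $\Theta_u=\Theta$. Finally, if \eqref{eq:slab} fails for an interval $J$, the choice $\Theta=[0,T]\setminus J$ gives a nonzero solution that vanishes a.e.\ in $E$.
\end{proof}

\begin{remark}
The restriction $n\ge2$ in Theorem~\ref{thm1} is needed even for open cylinders, and so it is also needed in \cite[Theorem 1.1]{Ch}. For $n=1$ and $\lambda=-2$, the function $u(t,x)=\max(x,0)^2$ solves the equation, including across the origin, and vanishes for $x<0$. In one dimension Theorem~\ref{thm2} applies on each side of the pole.
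\end{remark}

\begin{remark}
In Theorem~\ref{thm2}, ``almost every $t$'' cannot be replaced by ``every $t$''. Indeed, a nonzero free solution on $\R^n$ may have compact support at one instant.
\end{remark}

\subsection{Approximate controllability}

Let $n\ge2$ and $\lambda\in\R$. The operator $-\Delta-\lambda|x|^{-2}$ on $C_c^\infty(\Omega_*)$ is symmetric and commutes with complex conjugation, so it has self-adjoint extensions in $L^2(\Omega)$. Let $\mathcal L_\lambda$ be any of them. For $\lambda\le(n-2)^2/4$ one may take the Friedrichs extension, which corresponds to the Dirichlet condition. Given $V\in L^\infty(Q)$ and a measurable set $E\subset Q$, consider
\begin{equation}\label{eq:control}
\ii\partial_tu+\mathcal L_\lambda u-Vu=\mathbf 1_Eh,\qquad u(0)=u_0 .
\end{equation}
For $u_0\in L^2(\Omega)$ and $h\in L^2(Q)$, Duhamel's formula gives a unique mild solution in $C([0,T];L^2(\Omega))$. The same holds if the datum is given at any other time in $[0,T]$.

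\begin{definition}
System \eqref{eq:control} is \emph{approximately controllable in time $T$} if, for each $u_0\in L^2(\Omega)$, the set $\{u(T):h\in L^2(Q)\}$ is dense in $L^2(\Omega)$.
\end{definition}

\begin{theorem}\label{thm:control}
Let $n\ge2$ and $\lambda\in\R$, and let $V\in L^\infty(Q)$ be Gevrey~2 in time on $(0,T)\times\Omega_*$. Then \eqref{eq:control} is approximately controllable in time $T$ if and only if $|E|>0$.
\end{theorem}

\begin{proof}
The condition is clearly necessary. Assume $|E|>0$ and, by linearity, $u_0=0$. Let $v_T$ be orthogonal to all the final states, and let $v$ be the mild solution of
\[
\ii\partial_tv+\mathcal L_\lambda v-\overline Vv=0,\qquad v(T)=v_T .
\]
For all $h$ we have $\int_\Omega u(T)\overline{v_T}\,dx=-\ii\int_Eh\overline v\,dt\,dx$. Hence $v=0$ a.e.\ in $E$. Now $v$ solves \eqref{eq:main} with $\overline V$ in place of $V$. By Theorem~\ref{thm1}(i), $v(t_0)=0$ for some $t_0$. Uniqueness for the Cauchy problem gives $v_T=0$.
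\end{proof}

\subsection{Uniqueness for an inverse source problem}

Let $V=V(x)\in L^\infty_{\rm loc}(\Omega_*)$ and $P=\ii\partial_t-\Delta-\lambda|x|^{-2}-V$. We seek to determine $f$ in
\begin{equation}\label{eq:source}
Pu=\rho(t)f(x)\ \text{ in }\mathcal D'((0,T)\times\Omega_*),\qquad u(0)=0,
\end{equation}
from the values of $u$ on $(0,T)\times\omega$, without a boundary condition. The corresponding result of \cite{Ch} requires an open set $\omega$, a subcritical $\lambda$ and additional regularity of $u$; measurable sets $\omega$ are allowed there for $\lambda=0$. We use the Volterra reduction of \cite{IY,Ch}.

\begin{theorem}\label{thm:source}
Let $n\ge2$, $\lambda\in\CC$ and $V=V(x)\in L^\infty_{\rm loc}(\Omega_*)$. Let $\omega\subset\Omega$ have positive measure, and let $\rho\in C^1[0,T]$ with $\rho(0)\ne0$. If $u\in C([0,T];L^2(\Omega))$ and $f\in L^2(\Omega)$ satisfy \eqref{eq:source}, and $u=0$ a.e.\ in $(0,T)\times\omega$, then $f=0$ and $u=0$.
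\end{theorem}

\begin{proof}
Extend all functions of time by zero to $t<0$. Since $u(0)=0$, the equation in \eqref{eq:source} holds on $(-\infty,T)\times\Omega_*$. The Volterra operator $\mathcal Kv=\rho(0)v+\rho'*v$, where $\rho'$ is the derivative on $[0,T]$, has an inverse of the form $v\mapsto\rho(0)^{-1}v+k*v$ with $k\in C[0,T]$. This inverse commutes with $P$, and $\mathcal K\mathbf 1_{[0,T]}=\rho$ on $[0,T]$. Therefore $z=\mathcal K^{-1}u\in C([0,T];L^2(\Omega))$ satisfies
\[
Pz=f\ \text{ in }(0,T)\times\Omega_*,\qquad z(0)=0,\qquad z=0\ \text{ a.e.\ in }(0,T)\times\omega .
\]
For $0<s<T$, the function $z(t+s)-z(t)$ solves \eqref{eq:main} on $(0,T-s)$ and vanishes on $(0,T-s)\times\omega$. It is zero by Theorem~\ref{thm1}(ii). Taking $t=0$ gives $z(s)=0$. Hence $f=Pz=0$ and $u=\mathcal Kz=0$.
\end{proof}

\section{Conclusion}

For $n\ge2$ and every coupling constant, the zero sets of solutions in $C([0,T];L^2(\Omega))$ of the Schr\"odinger equation with an inverse square potential are, up to null sets, exactly the products $\Theta\times\Omega$ with $\Theta\subset[0,T]$ closed. This identifies the measurable sets of uniqueness and yields the two applications above.

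Since Theorem~\ref{thm2} is local, it also applies to finitely many moving poles
\[
\sum_{j=1}^N\frac{\lambda_j(t)}{|x-x_j(t)|^2},
\]
where $n\ge2$ and the functions $\lambda_j$, $x_j$ are Gevrey of order $2$. The poles may lie inside $\Omega$ or on its boundary. Indeed, the complement of the trajectories in $Q$ is covered by countably many cylinders on which Theorem~\ref{thm2} applies, and its time sections are connected. So the dichotomy of Theorem~\ref{thm2} holds in $\Omega$ at almost every time.

Our results for the Schr\"odinger equation are qualitative. It remains to find the corresponding stability estimates and the cost of approximate controls supported in a measurable set.

\end{document}
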